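\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}[proposition]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\labelenumi}{\arabic{enumi})}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\T}{^{\top}}
\newcommand{\I}{\mathbf{1}}

\title{Near-Optimality of the Regression Index in\\ Single-Index Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-index importance sampling estimates a small probability $p$ by optimally changing the law of one linear combination of Gaussian inputs. The coefficients are fitted by least squares, which does not target the variance of the estimator. We determine how much this choice can lose against the best linear index. For convex increasing events, its relative second moment is at most an absolute constant times the best one raised to the power $9/8$. This holds in every dimension and for every $p$, and the exponent is sharp. In particular, regression achieves bounded relative error whenever some index does. For events that are only increasing, such as large credit portfolio losses, we find the exact worst-case efficiency exponent. Logarithmic efficiency is then still inherited from the best index, but bounded relative error is not.
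\end{abstract}

\noindent\textbf{Keywords.} Single-index model, importance sampling, average derivative method, bounded relative error, Ehrhard's inequality

\section{Introduction}

Tail probabilities in finance and reliability often take the form $p=\P(A)$, where the event $A$ is determined by many independent standard normal inputs $X$. Plain Monte Carlo (MC) needs of the order of $1/p$ samples to reach a given relative error. Importance sampling (IS) can need far fewer, provided that it moves the inputs in the right direction. This direction is classically found by locating the most likely way for $A$ to occur; see, e.g., \citet{SB90}, \citet{GHS99} and \citet{GL05}.

The single-index IS (SIS) method of \citet{HHLT21} draws an index $T=\theta\T X$ from a proposal density and then draws the inputs from their original law given $T$. For fixed $\theta$, these authors derive the variance-minimizing proposal. The vector $\theta$, however, comes from the average derivative method of \citet{St86}, that is, from a linear regression of the integrand on $X$. The two halves of the calibration thus optimize different things. Regression sees the typical points of $A$, whereas the variance of an IS estimator is usually driven by atypical ones. This suggests a question that does not seem to have been studied: \emph{if some linear index makes SIS efficient, must the regression index do so as well?}

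We answer this question sharply for two classes of events. Let $M(\theta)$ be the relative second moment of optimally calibrated SIS, which governs the required sample size. Let $M_*$ be its infimum over $\theta$, and let $\beta$ be the regression direction. For every convex increasing event we show that
\[
M(\beta)\le C\,M_*^{9/8},
\]
where $C$ is an absolute constant and $9/8$ cannot be lowered. No smoothness is assumed, and there is no factor depending on the dimension or on $p$.

Without convexity the answer changes. If $M_*=p^{-x}$, the worst value of $M(\beta)$ over increasing events is $p^{-\Gamma(x)+o(1)}$ for an explicit function $\Gamma$. This function behaves like $\sqrt{2x}$ near zero and reaches the plain MC value $1$ at $x=1/2$.

These results are stated in Section~\ref{sec:main}, where we also relate them to earlier work. Section~\ref{sec:cal} treats estimated directions and gives another criterion for choosing $\theta$, which is nearly optimal for all increasing events. The extremal examples are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} lists what remains open.

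\section{Variance analysis for the regression index}\label{sec:main}

\subsection{Notation and definitions}

Let $X\sim\N_d(0,I_d)$ and $\varepsilon\sim\N_k(0,I_k)$ be independent, where $k\ge0$. The index may use $X$ only. In a credit model, $X$ would hold the systematic factors and $\varepsilon$ the idiosyncratic ones, while $k=0$ makes all inputs available. Let $A=\{(X,\varepsilon)\in D\}$ for a Borel set $D$, and put
\[
p=\P(A)\in(0,1),\qquad \Lambda=\log(1/p),\qquad \pi(x)=\P((x,\varepsilon)\in D).
\]
We call $A$ \emph{increasing} if $\pi$ is nondecreasing in each coordinate, and \emph{convex} if $D$ is convex.

With nonnegative exposures and factor loadings, a large portfolio loss is an increasing event under both the Gaussian and the $t$-copula. The joint default of a given group of obligors under the Gaussian copula is also convex. Another convex increasing event is the lower tail $\{\sum_j c_j\exp(-a_j\T X)\le c\}$ of a basket or an Asian average, where $c_j\ge0$ and $a_j\ge0$.

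We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $|\cdot|$ for the Euclidean norm. Vector inequalities are coordinatewise. The letter $C$ denotes absolute constants that may change from line to line.

For a unit vector $\theta\in\R^d$, let $T=\theta\T X$ and
\[
p_\theta(t)=\P(A\mid T=t)=\E\,\pi\big(t\theta+(I_d-\theta\theta\T)X\big).
\]
This function is nondecreasing if $A$ is increasing and $\theta\ge0$. By \citet[Proposition~2.1]{HHLT21}, the optimal proposal for $T$ is proportional to $\sqrt{p_\theta}\,\phi$. With $n$ samples it gives variance $p^2(M(\theta)-1)/n$, where
\[
M(\theta)=p^{-2}\Big(\E\sqrt{p_\theta(T)}\Big)^2\in[1,1/p].
\]
We set
\[
M_*=\inf_{|\theta|=1}M(\theta),\qquad \kappa(\theta)=\frac{\log M(\theta)}{\Lambda},\qquad \kappa_*=\frac{\log M_*}{\Lambda}.
\]
Along a sequence of problems with $p\to0$, an index has \emph{bounded relative error} if $M(\theta)$ stays bounded. It is \emph{logarithmically efficient} if $\kappa(\theta)\to0$.

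The population least-squares coefficient of $\I_A$ on $X$ is $pb$, where $b=\E(X\mid A)$. The rule in \citet[Section~3.1]{HHLT21} therefore targets the \emph{regression index}
\[
\beta=b/|b|.
\]
For an increasing event we have $b\ge0$, and $b=0$ only if $\pi$ is almost everywhere constant. All indices are equivalent in that case, and we exclude it.

\subsection{Convex increasing events}

Our main result follows. The upper bounds in this section are proved in the appendix, and the lower bounds in Section~\ref{sec:ex}.

\begin{proposition}[The $9/8$ bound]\label{prop:convex}
There is an absolute constant $C$ such that every convex increasing event satisfies
\[
M(\beta)\le C\,M_*^{9/8}.
\]
This is false for every exponent below $9/8$, even if only events with $k=0$ are considered.
\end{proposition}

\begin{remark}\leavevmode
\begin{enumerate}
\item If some linear index has bounded relative error, then so does the regression index, however fast the dimension grows.
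\item The bound carries over to stratified SIS, whose optimal asymptotic relative variance per sample is $V(\theta)=p^{-2}(\E\sqrt{p_\theta(T)(1-p_\theta(T))})^2$; see \citet[Proposition~2.3]{HHLT21}. Indeed, for $q\in[0,1]$ the number $\sqrt q$ is the Euclidean norm of $(q,\sqrt{q(1-q)})$. Jensen's and the triangle inequality give $1+V\le M\le2(1+V)$, and hence $1+V(\beta)\le C(1+\inf_\theta V(\theta))^{9/8}$.
\item Monotonicity cannot be dropped. For $A=\{1\le X_1\le1+\tau,\ X_2\ge0\}$ we have $M(e_1)=2$. As $\tau\to0$, we have $b\to(1,2\phi(0))$ and so $\sup p_\beta\to0$. Therefore $M(\beta)\ge1/\sup p_\beta\to\infty$.
\end{enumerate}
\end{remark}

\subsection{General increasing events}

Define the continuous nondecreasing function
\[
\Gamma(x)=\begin{cases}
x+\frac{2-x}{4}\big(\sqrt{x^2+8x}-x\big),&0\le x\le1/3,\\
4x(1-x),&1/3\le x\le1/2,\\
1,&x\ge1/2.
\end{cases}
\]

\begin{proposition}[Exact worst-case exponent]\label{prop:incr}
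There is an absolute constant $p_0>0$ such that every increasing event with $p\le p_0$ satisfies
\[
\kappa(\beta)\le\Gamma(\kappa_*+\delta)+\delta,\qquad\text{where }\delta=3\Lambda^{-1}\log\Lambda .
\]
Conversely, for each $x\in(0,1/2]$ there are increasing events with $d=2$, $k=0$ and $p\to0$ such that $\kappa_*\le x+o(1)$ and $\kappa(\beta)\to\Gamma(x)$. There are also such events with $M_*$ bounded and $M(\beta)\ge\exp((2-o(1))\sqrt\Lambda)$.
\end{proposition}

\begin{remark}\leavevmode
\begin{enumerate}
\item The regression index is logarithmically efficient whenever some linear index is. If $M_*$ is bounded, then $\log M(\beta)=O(\sqrt{\Lambda\log\Lambda})$, which is optimal up to the logarithm.
\item A small inefficiency can be amplified considerably. If the best index needs $p^{-0.1}$ samples, regression may need about $p^{-0.48}$. For a convex event it needs at most $Cp^{-0.1125}$.
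\item Regression saves a power of $p$ over plain MC whenever $\limsup\kappa_*<1/2$, and this threshold is exact.
\end{enumerate}
\end{remark}

\subsection{Connection to other IS techniques}

The vector $b$ is also the optimal Gaussian mean in the cross-entropy method. \citet{EMS20} adapt the proposal along $b$ and support this choice by heuristics and experiments. \citet{EMS21} and \citet{UPMS21} select directions by the Kullback--Leibler divergence or an upper bound on it, which does not control the variance. Closest in spirit is \citet{CGK11}, who compare cross-entropy with variance minimization and find that the two prescribe the same parameters in the examples studied. For the choice of an index, our results give the worst-case gap.

For dilations of a fixed convex set with $k=0$, the direction $\beta$ converges to that of the dominating point, the point of the set nearest to the origin. Shifting the mean there is logarithmically efficient \citep{SB90}, so the gap is invisible at the exponential scale. Uniformly in the dimension, however, the dominating point satisfies no analogue of Proposition~\ref{prop:convex}; see Section~\ref{sec:dom}.

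More precise guarantees were recently obtained for curvature-corrected samplers by \citet{LRSS26} in fixed dimension and by \citet{WKT26} with explicit dependence on the dimension. Both assume a smooth boundary near a unique nearest point, and both bound the error of the new samplers after a high-probability truncation. Their bounds are absolute while ours are relative to the best index, so neither kind implies the other. We know of no earlier dimension-free comparison between the variance along a fitted direction and the variance along the best one.

\section{Consequences for the calibration stage}\label{sec:cal}

\subsection{Estimating the direction}

In practice $b$ is known only approximately. The $9/8$ bound tolerates such errors.

\begin{proposition}[Estimated directions]\label{prop:est}
Let $A$ be convex and increasing, and let $\hat\beta$ be a unit vector with $\xi:=|b-(\hat\beta\T b)\hat\beta|\le1$. Then
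\[
M(\hat\beta)\le C\,M_*^{9/8}\exp\big(C\xi\sqrt{\log M_*}\big).
\]
\end{proposition}

For instance, let $\hat\beta=\hat b/|\hat b|$, where $\hat b$ is the mean of $n_1$ independent draws of $X$ given $A$. By \eqref{eq:u} below, this conditional law has variance at most $3$ in every direction. Hence $\E\xi^2\le\E|\hat b-b|^2\le3d/n_1$. If $n_1\ge3d(1+\log M_*)/\alpha$, Markov's inequality gives $M(\hat\beta)\le CM_*^{9/8}$ with probability at least $1-\alpha$. This counts occurrences of $A$; we do not address the cost of producing them.

\subsection{A criterion for non-convex events}

The loss in Proposition~\ref{prop:incr} can be avoided without estimating any conditional probability function. Define
\[
J(\theta)=\E\big(\I_A\,e^{-(\theta\T X)^2/2}\big).
\]

\begin{proposition}[A proxy for the optimal variance]\label{prop:J}
If $A$ is increasing and $p\le1/2$, then for every unit vector $\theta$,
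\[
C^{-1}\Lambda^{-1/2}J(\theta)\le p^2M(\theta)\le C\Lambda^{1/2}J(\theta).
\]
In particular, a minimizer $\theta_J$ of $J$ satisfies $M(\theta_J)\le C\Lambda M_*$.
\end{proposition}

\section{Extremal examples}\label{sec:ex}

Let $K\subset\R^{d+k}$ be a finite union of closed convex polyhedra with nonempty interiors, and suppose that it has a unique point $z_0\ne0$ of least norm. Suppose also that the events with $D=lK$ are increasing, and let $l\to\infty$. Laplace's method gives $\Lambda/l^2\to|z_0|^2/2$ and $\E((X,\varepsilon)\mid A)/l\to z_0$. Applying it to $J$ and using Proposition~\ref{prop:J}, we obtain for $\theta_l\to\theta$ that
\begin{equation}\label{eq:LD}
l^{-2}\log M(\theta_l)\to|z_0|^2-\tfrac12\min_{z\in K}\big(|z|^2+(\theta\T z)^2\big).
\end{equation}
Here and below, vectors are padded with zeros where necessary.

\subsection{Joint default of two obligors}

Take $d=2$, $k=1$, $0<\rho<1$ and
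\[
K=\{z\in\R^3:\ z_1+\rho z_3\ge1+\rho^2,\ z_1+\rho z_2\ge1\}.
\]
This is a joint default in a two-factor Gaussian copula model. We have $z_0=(1,0,\rho)$, so $\beta\to e_1$. The point $(1-\rho^2/2,\rho/2,3\rho/2)$ lies in $K$, and \eqref{eq:LD} gives
\[
\lim l^{-2}\log M(\beta)\ge\tfrac34\rho^2-\tfrac14\rho^4 .
\]
Now let $v=(1,\rho/3,0)$, $w=(1,\rho/3,4\rho/3)$ and $\theta=v/|v|$. For $z\in K$,
\begin{align*}
\tfrac12\big(|z|^2+(\theta\T z)^2\big)&\ge(v+w)\T z-\tfrac12(|v|^2+|w|^2)\\
&=\tfrac43(z_1+\rho z_3)+\tfrac23(z_1+\rho z_2)-1-\rho^2\ \ge\ 1+\tfrac13\rho^2 .
\end{align*}
Thus $\lim l^{-2}\log M(\theta)\le\frac23\rho^2$. The ratio of the two bounds is $\frac98-\frac38\rho^2$. For any $0<q<9/8$ we can therefore choose $\rho$ so that $M(\beta)/M(\theta)^q\to\infty$.

To obtain the same conclusion with $k=0$, we replace $\varepsilon$ by a variable that regression cannot detect. Fix $\rho$ and $l$, take $d=n+2$, and let
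\[
S_n=\frac1{\sqrt n}\sum_{i=3}^{n+2}X_i,\qquad
R_n=\frac{\sum_{i=3}^{n+2}(e^{a^2/2}-e^{-aX_i})}{\sqrt{n\,e^{a^2}(e^{a^2}-1)}},\qquad a>0.
\]
Both are standardized, and their correlation is $a/\sqrt{e^{a^2}-1}$. If $a=a_n\to\infty$ slowly enough, then $(R_n,S_n)$ converges in law to $\N_2(0,I_2)$. Since $R_n$ is concave and increasing in $X$, the event $A_n=\{(X_1,X_2,R_n)\in lK\}$ is convex and increasing.

By exchangeability, the last $n$ coordinates of $\E(X\mid A_n)$ have Euclidean norm $|\E(S_n\mid A_n)|$. Weak convergence and uniform integrability show that this tends to zero and that the first two coordinates tend to $b$. So the regression index $\beta_n\ge0$ of $A_n$ satisfies $|\beta_n-\beta|\to0$, and $(\beta_n\T X,\I_{A_n})$ converges in law to $(\beta\T X,\I_A)$.

The functions $\P(A_n\mid\beta_n\T X=t)$ are nondecreasing, and their integrals against $\phi$ over intervals converge. They therefore converge to $p_\beta$ almost everywhere. By dominated convergence, the value of $M(\beta_n)$ for $A_n$ tends to $M(\beta)$. The same argument applies to the fixed vector $\theta\ge0$. This proves the sharpness in Proposition~\ref{prop:convex}.

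\subsection{A union of two quadrants}

For $0<x\le1/2$, define
\begin{equation}\label{eq:par}
\begin{aligned}
\eta&=\tfrac14\big(\sqrt{x^2+8x}-x\big),& c&=1-\eta&&\text{if }x\le1/3,\\
\eta&=1-2x,& c&=2\eta&&\text{if }x>1/3,
\end{aligned}
\end{equation}
and $a=1-\eta-c$. In both cases $a\ge0$, $0\le\eta\le1-2x$, and
\begin{equation}\label{eq:parid}
c(\eta+x)=\eta(1+\eta),\qquad a+c(2-x)=2-\Gamma(x).
\end{equation}
Let $\theta=(\sqrt{1-x},\sqrt x)$ and $v=(\eta\sqrt{1-x},(1+\eta)\sqrt x)$. Then $\theta\T v=\eta+x$, and a direct calculation gives
\[
\eta|v|^2+v_1^2=c(\theta\T v)^2,\qquad (1-x)|v|^2-(\theta\T v)^2=x(1+\eta)(1-2x-\eta).
\]
Let $w$ be the positive multiple of $v$ with $|w|^2+(\theta\T w)^2=2-x$. The second identity shows that $|w|\ge1$, with equality if $a>0$. The first then gives
\[
|w|^2+w_1^2=a|w|^2+c(2-x)=2-\Gamma(x).
\]

Take $K=\{z\ge e_1\}\cup\{z\ge(1+\tau)w\}\subset\R^2$ with $\tau>0$. Then $z_0=e_1$ and $\beta\to e_1$. The minima in \eqref{eq:LD} are attained at the corners of the quadrants, so
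\[
\kappa(\theta)\to x,\qquad \kappa(\beta)\to\max\{0,\ 2-(1+\tau)^2(2-\Gamma(x))\}.
\]
Letting $\tau\to0$ slowly proves the first converse in Proposition~\ref{prop:incr}.

\subsection{Loss of bounded relative error}

Let $w=(l/\sqrt2-1,l)$ and $A=A_1\cup A_2$, where $A_1=\{X_1\ge l\}$ and $A_2=\{X\ge w\}$. Then $p\sim\phi(l)/l$. Since $\P(A_2)\le e^{-|w|^2/2}$, we have $\beta=e_1+O(e^{-l^2/5})$.

Note that $|w|^2+w_1^2=2l^2-2\sqrt2\,l+2$. Integrating over the square $w+[0,1/l]^2$ gives $\log J(\beta)\ge-l^2+\sqrt2\,l-O(\log l)$. By Proposition~\ref{prop:J},
\[
\log M(\beta)\ge\sqrt2\,l-O(\log l)=(2-o(1))\sqrt\Lambda .
\]

Now take $\theta=(\sqrt{1-9/l^2},3/l)$, for which $|w|^2+(\theta\T w)^2=2l^2+\sqrt2\,l+O(1)$. Proposition~\ref{prop:J} applied to $A_2$ gives $\E\sqrt{\P(A_2\mid T)}=o(p)$. For $t=l+s/l$ we have $\P(A_1\mid T=t)\le\Phi(\theta_1s/3)$ and $\phi(t)\le\phi(l)e^{-s}$. Hence
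\[
\E\sqrt{\P(A_1\mid T)}\le\frac{\phi(l)}l\int_\R\sqrt{\Phi(\theta_1s/3)}\,e^{-s}\,ds=O(p).
\]
The square root is subadditive, so $M(\theta)$ is bounded. This proves the last claim of Proposition~\ref{prop:incr}.

\subsection{Comparison with the dominating point}\label{sec:dom}

For $l>0$, consider the convex increasing event
\[
A=\Big\{X_2\ge1,\ \ X_1\ge\frac{l}{n\phi(0)}\sum_{i=3}^{n+2}\max(-X_i,0)\Big\}.
\]
Its dominating point is $e_2$. As $n\to\infty$, the threshold for $X_1$ tends to $l$ by the law of large numbers, so
\[
p\to\bar\Phi(1)\bar\Phi(l),\qquad M(e_1)\to1/\bar\Phi(1)<7,\qquad M(e_2)\to1/\bar\Phi(l).
\]
Along the dominating point, SIS gains only a constant factor over plain MC. In contrast, Proposition~\ref{prop:convex} gives $\limsup_nM(\beta)\le C$ for every $l$.

\section{Concluding remarks}\label{sec:concl}

We have compared the regression index with the best linear index, uniformly in the dimension. For convex increasing events the worst-case loss is a power $9/8$, and for general increasing events it is given by $\Gamma$.

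We have not optimized the absolute constants. For this reason, our bounds do not decide whether the regression index of a convex increasing event inherits \emph{vanishing} relative error. They also concern the regression of the indicator $\I_A$. Regressing the underlying loss instead, as in the credit experiments of \citet{HHLT21}, is a different rule. That rule, general payoffs and several indices are natural next cases.

\appendix
\section*{Appendix}

We use two lemmas. The first is a Gaussian form of the familiar fact that the influences of a monotone function are its linear coefficients. Let $\bar\theta=(|\theta_1|,\dots,|\theta_d|)$.

\begin{lemma}\label{lem:dens}
Let $\pi:\R^d\to[0,1]$ be nondecreasing, let $Q$ be positive definite, and let $Y$ have a density proportional to $\pi(x)e^{-x\T Qx/2}$. For a unit vector $\theta$, the density $f$ of $\theta\T Y$ satisfies
\[
2\|f\|_\infty\le\E(\bar\theta\T QY)+\E|\theta\T QY|.
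\]
\end{lemma}

\begin{proof}
Suppose first that $\pi$ is smooth with bounded gradient. Write the density of $Y$ as $\pi\psi$, where $\psi$ is a multiple of $e^{-x\T Qx/2}$. Monotonicity gives $|\partial_\theta\pi|\le\partial_{\bar\theta}\pi$. Therefore
\[
2\|f\|_\infty\le\int|f'|\le\int|\partial_\theta(\pi\psi)|\le\int\psi\,\partial_{\bar\theta}\pi+\E|\theta\T QY|.
\]
Integration by parts turns the last integral into $\E(\bar\theta\T QY)$. A general $\pi$ is handled by mollification. The densities then converge in $L^1$ and the first moments converge, so the bound passes to the limit.
\end{proof}

The second lemma is the variational formula for the R\'enyi divergence of order $1/2$ \citep[see][]{vEH14}, combined with the chain rule. We write $\KL(Z)$ for the relative entropy of the law of $Z$ with respect to the standard normal law of the same dimension.

\begin{lemma}\label{lem:var}
For an event $\{X\in K\}$ and a unit vector $v$,
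\[
\log M(v)=\max\big\{2\Lambda-\KL(Z)-\KL(v\T Z):\ Z\in K\text{ a.s.},\ \KL(Z)<\infty\big\}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $X$ given the event. Its marginal density along $v$ is $\nu_v=p_v\phi/p$. The optimal proposal $g=\sqrt{p_v}\,\phi/(p\sqrt{M(v)})$ satisfies $\nu_v\phi=pM(v)g^2$. If $Z$ has law $\mu$ and $v\T Z$ has density $f$, then
\begin{gather*}
\KL(Z)=\Lambda+\KL(\mu\|\nu)\ge\Lambda+\KL(f\|\nu_v),\\
\KL(f\|\nu_v)+\KL(f\|\phi)=2\KL(f\|g)+\Lambda-\log M(v).
\end{gather*}
Hence $\KL(Z)+\KL(v\T Z)\ge2\Lambda-\log M(v)$. Equality holds if $f=g$ and the conditional laws of $\mu$ and $\nu$ given the index agree.
\end{proof}

Let $H$ denote differential entropy. We use the following standard facts; see \citet{CT06}.
\begin{enumerate}
\item For $Z\in\R^n$, $\KL(Z)$ is finite exactly when $\E|Z|^2$ and $H(Z)$ are finite. In that case $\KL(Z)=\frac12\E|Z|^2-H(Z)-n\log\phi(0)$.
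\item $H(aZ+Z')\ge H(Z)+n\log|a|$ for independent $Z,Z'\in\R^n$. Also, $H$ is subadditive over orthonormal coordinates.
\item A real variable $U$ with density $f$ satisfies $-\log\|f\|_\infty\le H(U)\le\log(2e\,\E|U-c|)$ for every $c\in\R$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:est} and of the bound in Proposition~\ref{prop:convex}]
The bound in Proposition~\ref{prop:convex} is the case $\xi=0$. It suffices to prove Proposition~\ref{prop:est} with $M(\theta)$ in place of $M_*$ for each unit vector $\theta$. This is trivial for $\theta=\pm\hat\beta$, so let $\theta$ and $\hat\beta$ span a plane. The idea is to take the maximizer in Lemma~\ref{lem:var} for $\hat\beta$, move it one third of the way back to the barycenter, and use the result as a test vector for $\theta$.

\medskip\noindent\emph{Step 1: Reduction to three dimensions.}
We use Gaussian symmetrization. The inequality of \citet{Eh83} states that, for the standard Gaussian measure $\gamma$, convex sets $D_0,D_1$ of positive measure and $0<s<1$,
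\[
\Phi^{-1}\big(\gamma((1-s)D_0+sD_1)\big)\ge(1-s)\Phi^{-1}(\gamma(D_0))+s\,\Phi^{-1}(\gamma(D_1)).
\]
Let $(t,y)$ be orthonormal coordinates on the plane, with $t=\hat\beta\T x$. Let $\tilde\pi(t,y)$ be the Gaussian measure of the section of $D$ over $(t,y)$, adding a dummy coordinate to $\varepsilon$ if necessary. By Ehrhard's inequality,
\[
K=\{(t,y,r)\in\R^3:\ \Phi(-r)<\tilde\pi(t,y)\}
\]
is convex. Its section over $(t,y)$ also has Gaussian measure $\tilde\pi(t,y)$. Replacing $D$ by $K$ therefore preserves $p$, $M(\theta)$, $M(\hat\beta)$ and the law of $(t,y)$ given the event. From now on, $\hat\beta=e_1$ and $\theta=(\theta_1,\theta_2,0)$.

Let $Z_0$ be a standard normal vector conditioned on $K$, with mean $z_0=(t_0,y_0,r_0)$ and entropy $H_0$. With $B=1+|b|$, we have
\[
|y_0|\le\xi\le1,\qquad|\theta\T z_0|\le B,\qquad B\le2+|t_0|.
\]

\medskip\noindent\emph{Step 2: The barycenter almost defines a supporting half-space.}
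For $z\in K$ and $0<s\le1$, the set $z+s(K-z)$ lies in $K$. Its Gaussian measure equals $s^3\int_K\phi_3(z+s(x-z))\,dx$, where $\phi_3$ is the standard normal density on $\R^3$. The derivative at $s=1$ is thus nonnegative, which says that $\E(Z_0\T(Z_0-z))\le3$. Equivalently, $u(z):=3+z_0\T(z-z_0)\ge\E|Z_0-z_0|^2$. Since $\E u(Z_0)=3$, we obtain
\begin{equation}\label{eq:u}
u\ge0\text{ on }K,\qquad\E|u(Z_0)|=3,\qquad\E|Z_0-z_0|^2\le3.
\end{equation}
It follows that
\begin{equation}\label{eq:H0}
H_0\le C-\log B,\qquad H(\theta\T Z_0)\ge-\log B.
\end{equation}
For the first bound, use subadditivity in an orthonormal basis whose first vector is parallel to $z_0$. By \eqref{eq:u}, every coordinate has entropy at most $C$. If $|z_0|\ge1$, the first has entropy at most $\log(6e/|z_0|)$. Now use $B\le3\max(1,|z_0|)$. For the second bound, apply Lemma~\ref{lem:dens} with $Q=I_d$ to the original event. It shows that the density of $\theta\T Z_0$ is at most $|b|+\sqrt3/2\le B$. This is the only use of monotonicity.

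\medskip\noindent\emph{Step 3: The variational formula.}
For $v\in\{\hat\beta,\theta\}$, put
\[
F_v(z)=|z_0|^2-\tfrac12|z|^2-\tfrac12(v\T z)^2 .
\]
Since $\Lambda=\KL(Z_0)$, Lemma~\ref{lem:var} becomes
\begin{equation}\label{eq:var}
\log M(v)=c_0+\max_Z\big\{\E F_v(Z)+H(Z)+H(v\T Z)-2H_0\big\},
\end{equation}
where $c_0=\E|Z_0-z_0|^2-2\log\phi(0)\in[0,5]$. Let $Z_1$ be a maximizer for $v=\hat\beta$, with entropy $H_1$. Define
\[
h=Z_1-z_0,\qquad\bar h=\E h,\qquad m=(\E|h|^2)^{1/2},\qquad
\omega=\max(H_0,H_1)-2H_0+\log\frac{1+m}B .
\]
By \eqref{eq:H0}, $\omega\ge-C$. Finally, let $\varphi(s)=\E F_\theta(z_0+sh)$. Then $\varphi(0)\ge0$ and
\begin{equation}\label{eq:phi}
\varphi(s)=\varphi(0)-s\big(z_0\T\bar h+(\theta\T z_0)(\theta\T\bar h)\big)-\tfrac12s^2\big(m^2+\E(\theta\T h)^2\big).
\end{equation}

\medskip\noindent\emph{Step 4: Upper bound for $\hat\beta$.}
We claim that
\begin{equation}\label{eq:up}
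\log M(\hat\beta)\le\tfrac98\big(\varphi(\tfrac23)+\omega\big)+\xi m+C.
\end{equation}
Let $G(t,y,r)=|z_0|^2-t^2-y^2-r^2/2$. Then $G\le F_\theta$, $F_{\hat\beta}=G+y^2/2$, and
\[
G(z_0+sh)=\tfrac12r_0^2+s(r_0h_3-2z_0\T h)-s^2\big(h_1^2+h_2^2+\tfrac12h_3^2\big).
\]
Evaluating at $s=2/3$ and $s=1$ gives the key identity\footnote{The number $9/8$ is the Kantorovich constant for condition number $2$. Looking for such an identity was suggested by the worst-case analysis of exact line search in \citet{dKGT17}.}
\[
\tfrac98G(z_0+\tfrac23h)-F_{\hat\beta}(z_0+h)=\tfrac1{16}(r_0-2h_3)^2+\tfrac12h_1^2+\tfrac12z_0\T h-y_0h_2-\tfrac12y_0^2 .
\]
Put
\[
\Delta=\E\big(\tfrac1{16}(r_0-2h_3)^2+\tfrac12h_1^2+\tfrac12u(Z_1)\big).
\]
All three terms are nonnegative by \eqref{eq:u}. Taking expectations in the identity yields
\begin{equation}\label{eq:energy}
\E F_{\hat\beta}(Z_1)\le\tfrac98\varphi(\tfrac23)-\Delta+\xi m+2.
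\end{equation}

Next we bound $H(\hat\beta\T Z_1)=H(h_1)$. We have $\E|h_1|\le\sqrt{2\Delta}$ and $\E|r_0-2h_3|\le4\sqrt\Delta$, so $|r_0|\le2m+4\sqrt\Delta$. From
\[
t_0h_1+3+\tfrac12r_0^2=u(Z_1)-y_0h_2+\tfrac12r_0(r_0-2h_3)
\]
we also get
\[
\E\big|t_0h_1+3+\tfrac12r_0^2\big|\le2\Delta+m+2|r_0|\sqrt\Delta\le10(1+m)(1+\Delta).
\]
If $|t_0|\le1$, then $B\le3$ and we use the bound on $\E|h_1|$. Otherwise $B\le3|t_0|$ and we use the last display. In both cases,
\[
H(h_1)\le\log\frac{1+m}B+\log(1+\Delta)+C.
\]
Insert this and \eqref{eq:energy} into \eqref{eq:var}. Since $\log(1+\Delta)\le\Delta$, we find
\[
\log M(\hat\beta)\le\tfrac98\varphi(\tfrac23)+\omega+\xi m+C.
\]
This implies \eqref{eq:up}, because $\omega\ge-C$.

\medskip\noindent\emph{Step 5: Lower bound for $\theta$.}
We claim that
\begin{equation}\label{eq:low}
\log M(\theta)\ge\varphi(\tfrac23)+\omega-C.
\end{equation}
Let $U$ be uniform on $(0,1)$, and take $Z_0$, $Z_1$ and $U$ independent. With $\lambda=1/(6(1+m))$ and $s\in\{1/3,2/3\}$, set
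\[
Y_s=(1-s-\lambda)Z_0+(s-\lambda)Z_1+2\lambda(z_0+U\bar h).
\]
The means $z_0$ and $z_0+\bar h$ lie in the convex set $K$, so $Y_s\in K$.

The vectors $Y_s$ and $z_0+sh$ have the same mean. The covariance matrix of $Y_s$ is at most that of $z_0+sh$ plus $\operatorname{Cov}(Z_0)+\lambda^2\bar h\bar h\T/3$, and the added matrix has trace at most $4$. Since $F_\theta$ is quadratic with Hessian between $-2I_3$ and $0$, we get $\E F_\theta(Y_s)\ge\varphi(s)-4$.

The first two weights in $Y_s$ are at least $1/6$. By independence and \eqref{eq:H0},
\[
H(Y_s)\ge\max(H_0,H_1)-3\log6,\qquad
H(\theta\T Y_s)\ge\log\max\Big\{\frac1{6B},\ 2\lambda|\theta\T\bar h|\Big\}.
\]
Using $Y_s$ in \eqref{eq:var} gives, for $s\in\{1/3,2/3\}$,
\begin{equation}\label{eq:test}
\log M(\theta)\ge\varphi(s)+\omega+\log\max\Big\{\frac1{1+m},\ \frac{B|\theta\T\bar h|}{(1+m)^2}\Big\}-C.
\end{equation}
If $B|\theta\T\bar h|\ge m^2/6$, the maximum is at least $1/24$, and $s=2/3$ gives \eqref{eq:low}. Otherwise we use \eqref{eq:phi} together with $z_0\T\bar h\ge-3$, which follows from \eqref{eq:u}, to obtain
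\[
\varphi(\tfrac13)-\varphi(\tfrac23)\ge\tfrac13\big(-3-\tfrac16m^2\big)+\tfrac16m^2=\tfrac19m^2-1\ge\log(1+m)-C.
\]
In this case $s=1/3$ gives \eqref{eq:low}.

\medskip\noindent\emph{Step 6: Conclusion.}
By \eqref{eq:up} and \eqref{eq:low},
\[
\log M(\hat\beta)\le\tfrac98\log M(\theta)+\xi m+C.
\]
This finishes the proof if $\xi=0$. For $\xi>0$ it remains to bound $m$. Since $M(\hat\beta)\ge1$, \eqref{eq:up} gives $\varphi(\frac23)+\omega\ge-m-C$. By \eqref{eq:phi} and $\varphi(0)\ge0$, we have $\varphi(\frac13)\ge\frac12\varphi(\frac23)+m^2/18$. Hence \eqref{eq:test} with $s=1/3$ yields
\[
\log M(\theta)\ge\tfrac12\big(\varphi(\tfrac23)+\omega\big)+\tfrac12\omega+\tfrac1{18}m^2-\log(1+m)-C\ge\tfrac1{18}m^2-2m-C.
\]
Thus $m\le C(1+\sqrt{\log M(\theta)})$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:J}]
Write $S=p^2M(\theta)=(\int\sqrt{p_\theta}\,\phi)^2$ and $J=J(\theta)$, so that $\int p_\theta\phi^2=\phi(0)J$. For $s=\sqrt{2\log(2/p)}$ we have $\P(|T|>s)\le p/2\le\sqrt S/2$. The Cauchy--Schwarz inequality on $[-s,s]$ gives
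\[
\sqrt S\le\sqrt{2s\phi(0)J}+\sqrt S/2 .
\]
Hence $S\le4sJ$, which is the upper bound. As $S\ge p^2$, it also follows that $\log(2/J)\le C\Lambda$.

For the lower bound, take $Y$ as in Lemma~\ref{lem:dens} with $Q=I_d+\theta\theta\T$. Its density is at most $1/J$ times the standard normal density. For a unit vector $v$ and $a>0$, Jensen's inequality gives $\exp(a\E|v\T Y|)\le2e^{a^2/2}/J$. Optimizing over $a$ shows that $\E|v\T Y|\le\sqrt{2\log(2/J)}\le C\sqrt\Lambda$. By the lemma, the density $f=p_\theta\phi^2/(\phi(0)J)$ of $\theta\T Y$ is at most $C\sqrt\Lambda$. Therefore
\[
1=\Big(\int f\Big)^2\le\|f\|_\infty\Big(\int\sqrt f\Big)^2\le C\sqrt\Lambda\,S/J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:incr}]
Let $x=\kappa_*+\delta$ and $x_0=\kappa_*+2\Lambda^{-1}\log\Lambda$. We may assume that $d\ge2$ and $x<1/2$, since the claim is trivial otherwise. Throughout, $\Lambda$ exceeds a large absolute constant.

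\medskip\noindent\emph{Step 1: A good nonnegative index.}
Choose $\theta$ with $M(\theta)\le2M_*$. We first show that $J(\bar\theta)\le4J(\theta)$, which is trivial unless $\theta$ has entries of both signs. In that case, split $\theta=\theta_+-\theta_-$ into its positive and negative parts. The variables $U=\theta_+\T X$ and $W=\theta_-\T X$ are independent and symmetric, and $f(u,w)=\P(A\mid U=u,W=w)$ is nondecreasing in both arguments. Hence
\[
J(\bar\theta)=\E\big(f(U,W)e^{-(U+W)^2/2}\big)\le\E\big(f(|U|,|W|)e^{-(|U|-|W|)^2/2}\big)\le4J(\theta).
\]
Replacing $\theta$ by $\bar\theta$ and using Proposition~\ref{prop:J}, we obtain a unit vector $\theta\ge0$ with
\begin{equation}\label{eq:Jgood}
J(\theta)\le C\sqrt\Lambda\,p^{2-\kappa_*}\le p^{2-x_0}/\Lambda .
\end{equation}

\medskip\noindent\emph{Step 2: The angle between $\theta$ and $\beta$.}
Let $s=\sqrt{2(1-x_0)\Lambda}\ge1$. By \eqref{eq:Jgood},
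\[
\P(A,\,|T|\le s)\le e^{s^2/2}J(\theta)\le p/\Lambda .
\]
Since $p_\theta$ is nondecreasing, $J(\theta)\ge p_\theta(0)/\sqrt8$, and so $p_\theta(t)\le3p/\Lambda$ for $t\le0$. Thus $\P(A,\,T<-s)$ and $\E(\I_A\max(-T,0))$ are both at most $3p/(2\Lambda)$. It follows that
\[
\theta\T b=\E(T\mid A)\ge s(1-4/\Lambda).
\]
Jensen's inequality gives $e^{|b|^2}\le\E(e^{b\T X}\mid A)\le e^{|b|^2/2}/p$, so $|b|^2\le2\Lambda$. Therefore
\[
(\theta\T\beta)^2\ge(1-x_0)(1-8/\Lambda)\ge1-x .
\]

\medskip\noindent\emph{Step 3: Changing the index.}
Take $\eta$, $c$ and $a$ as in \eqref{eq:par}. Here $\eta>0$, because $0<x<1/2$. By Step 2 and \eqref{eq:parid},
\[
\theta\T(\eta I_d+\beta\beta\T)^{-1}\theta=\frac{\eta+1-(\theta\T\beta)^2}{\eta(1+\eta)}\le\frac1c .
\]
The Cauchy--Schwarz inequality then gives $(\beta\T y)^2\ge c(\theta\T y)^2-\eta|y|^2$ for all $y$.

Let $Y$ be the projection of $X$ onto a plane containing $\theta$ and $\beta$. Then
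\[
\P(|Y|^2>4\Lambda)=p^2,\qquad\E\big(e^{|Y|^2/2}\I_{\{|Y|^2\le4\Lambda\}}\big)=2\Lambda .
\]
H\"older's inequality with weights $a+c+\eta=1$, followed by \eqref{eq:Jgood} and \eqref{eq:parid}, yields
\[
J(\beta)\le p^2+p^aJ(\theta)^c(2\Lambda)^\eta\le3\Lambda\,p^{2-\Gamma(x)} .
\]
By Proposition~\ref{prop:J}, $M(\beta)\le C\Lambda^{3/2}p^{-\Gamma(x)}\le p^{-\Gamma(x)-\delta}$.
\end{proof}

\end{document}
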